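# A DIRECT PROOF OF OUTRATA'S OPTIMALITY CONDITIONS FOR PROBLEMS WITH AN INCLUSION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

*Summary.* Outrata proved a multiplier rule for minimizing a locally Lipschitz function on $\mathbf R^n$ under the constraints $x\in S$, $0\in F(x)$, with no convexity of $S$ or $F$. We obtain it from one estimate of difference quotients and one separation of convex sets, without any calculus of generalized gradients or normal cones. As in the original, the distance from $0$ to $F(x)$ is assumed to be Lipschitz near the solution and to provide a local error bound on $S$. The argument also bounds the multiplier and admits convex tangent cones larger than Clarke's.

*Keywords:* Inclusion constraint, adjoint set-valued map, error bound, separation theorem.

*AMS Subject Classification:* 49J52, 49J53, 90C46.

## 1. INTRODUCTION

We study the problem

$$
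f(x)\to\inf\quad\text{subject to}\quad 0\in F(x),\quad x\in S. \tag{1.1}
$$

Here $f:\mathbf R^n\to\mathbf R$ is locally Lipschitz, $S\subset\mathbf R^n$ is closed, and $F$ assigns a closed subset of $\mathbf R^m$ to each $x\in\mathbf R^n$. The graph $\operatorname{gr}F$ need not be closed.

The main result of Outrata [8, Prop. 2.1] is a multiplier rule for (1.1) in terms of Clarke's cones to $S$ and $\operatorname{gr}F$. Its proof combines Ioffe's reduction theorem [5], Clarke's sum rule [3] and Hiriart-Urruty's theorem on generalized gradients of marginal functions [4]. Today such rules are usually derived from the calculus of limiting normals, see [13], [6, Sect. 8.2.2] and [1, Sect. 3.2]. For maps with closed graphs that route yields a sharper conclusion, expressed by limiting coderivatives, which we do not claim here. It rests, however, on sum rules and on estimates such as that for the normal cone to $F^{-1}(0)$, and these have proofs of their own.

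Our purpose is to prove Outrata's theorem in full without either calculus. We move along a tangent to $S$ and, independently, along a tangent to $\operatorname{gr}F$, and pay for the discrepancy between them with a Lipschitz constant. The resulting inequality says that the support function of an explicit compact convex set is nonnegative on a cone. One separation then delivers all the multipliers.

The ingredients have known origins. Inequality (2.2) below is the exact penalty idea of Clarke [3] and Ioffe [5]; we include the short proof of the case needed. Dualizing a directional inequality by separation is the classical scheme of Dubovitskii, Milyutin and Pshenichnyi, cf. [9]. Mohammadi and Mordukhovich [7] derive primal conditions and bounded multipliers from an error bound for single-valued constraint maps. Convex cones between the Clarke and contingent cones were studied by Ward [12]. Closest in method is the work of Bivas, Krastanov and Ribarska [2, Prop. 3.1, Thm. 3.3]. They compare tangents to two sets along common step sizes, as we do, and obtain a Fritz John rule for one abstract constraint under subtransversality. Our contribution is the short argument for (1.1) into which these ideas combine.

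The following notions will be used.

**Definition 1.1.** Let $z\in\Omega\subset\mathbf R^d$. A vector $w$ lies in

- the *contingent cone* $T_\Omega(z)$ if $z+\lambda_iw_i\in\Omega$ for some $\lambda_i\downarrow0$ and some $w_i\to w$;
- the *adjacent cone* $T^\flat_\Omega(z)$ if for every $\lambda_i\downarrow0$ there are $w_i\to w$ with $z+\lambda_iw_i\in\Omega$;
- *Clarke's tangent cone* $C_\Omega(z)$ if for every $\lambda_i\downarrow0$ and every $z_i\to z$ in $\Omega$ there are $w_i\to w$ with $z_i+\lambda_iw_i\in\Omega$.

Evidently $C_\Omega(z)\subset T^\flat_\Omega(z)\subset T_\Omega(z)$. The cone $C_\Omega(z)$ is closed and convex for any set $\Omega$ [3, Sect. 2.4]. All our cones contain the origin. We write
$$Z^*=\{p\mid\langle p,z\rangle\ge0\ \text{for all }z\in Z\},\qquad N_\Omega(z)=-C^*_\Omega(z).$$

**Definition 1.2** ([8]). For $y\in F(x)$, the *adjoint map* of $F$ at $(x,y)$ is given by
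$$F^*(y^*;x,y)=\{x^*\mid(-x^*,y^*)\in C^*_{\operatorname{gr}F}(x,y)\}.$$

The norms $|\cdot|_n$ and $|\cdot|_m$ are arbitrary. The closed unit balls of their dual norms are $B_n^*$ and $B_m^*$, so that $|h|_n=\max_{p\in B_n^*}\langle p,h\rangle$. The distance from $z$ to $\Omega$ is $\operatorname{dist}_\Omega(z)$. Clarke's generalized gradient $\partial f(x)$ is the nonempty compact convex set characterized by

$$
\max_{a\in\partial f(x)}\langle a,h\rangle=f^\circ(x;h):=\limsup_{x'\to x,\ \lambda\downarrow0}\frac{f(x'+\lambda h)-f(x')}{\lambda},
$$

see [3, Prop. 2.1.2].

Apart from these basic properties we need only the separation theorem, in the following form.

**(S)** *Let $P\subset\mathbf R^d$ be nonempty, compact and convex, and let $Z\subset\mathbf R^d$ be a closed convex cone. If $\max_{p\in P}\langle p,z\rangle\ge0$ for all $z\in Z$, then $P\cap Z^*\neq\emptyset$.*

Indeed, if $P$ and $Z^*$ were disjoint, some $z$ would satisfy $\max_{p\in P}\langle p,z\rangle<\inf_{p\in Z^*}\langle p,z\rangle$. A finite infimum of a linear function over a cone is zero. Hence the maximum would be negative and $z\in Z^{**}=Z$, a contradiction (cf. [10, Cor. 11.4.2, Thm. 14.1]).

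## 2. OPTIMALITY CONDITIONS

Put
$$Q=\{x\in S\mid0\in F(x)\},\qquad f_1(x)=\operatorname{dist}_{F(x)}(0).$$
Let $\hat x\in Q$ and let $\ell$ be a Lipschitz constant of $f$ near $\hat x$. The hypotheses are:

(i) $f_1$ is finite and Lipschitz near $\hat x$, with a constant $L$;

(ii) there is $k>0$ such that $\operatorname{dist}_Q(x)\le kf_1(x)$ for all $x\in S$ near $\hat x$.

In [8] it is also assumed that $Q$ is compact and that the projection of $0$ onto $F(x)$ has a selection continuous at $\hat x$. We use neither assumption.

**Proposition 2.1.** *If $\hat x$ solves* (1.1) *locally and* (i), (ii) *are satisfied, then for some $y^*\in\ell kB_m^*$*

$$
0\in\partial f(\hat x)+F^*(y^*;\hat x,0)+N_S(\hat x). \tag{2.1}
$$

*Proof.* Set $r=\ell k$. In computing $\operatorname{dist}_Q(x)$ only the points $q\in Q$ with $|q-x|_n\le|\hat x-x|_n$ matter. For $x$ near $\hat x$ these are near $\hat x$ too, so that $f(\hat x)\le f(q)\le f(x)+\ell|q-x|_n$. Taking the infimum over $q$ and using (ii), we get

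$$
f(\hat x)\le f(x)+rf_1(x)\quad\text{for all }x\in S\text{ near }\hat x. \tag{2.2}
$$

Let $Z=C_S(\hat x)\times C_{\operatorname{gr}F}(\hat x,0)$ and $(h,u,v)\in Z$. By Def. 1.1 there are $\lambda_i\downarrow0$ and $(h_i,u_i,v_i)\to(h,u,v)$ with

$$
x_i:=\hat x+\lambda_ih_i\in S,\qquad\lambda_iv_i\in F(\hat x+\lambda_iu_i). \tag{2.3}
$$

The second inclusion gives $f_1(\hat x+\lambda_iu_i)\le\lambda_i|v_i|_m$. Hence, by (i), for large $i$

$$
f_1(x_i)\le\lambda_i\bigl(L|h_i-u_i|_n+|v_i|_m\bigr).
$$

Insert this in (2.2) with $x=x_i$, divide by $\lambda_i$ and let $i\to\infty$. As $f$ is Lipschitz, $f(x_i)=f(\hat x+\lambda_ih)+o(\lambda_i)$, and we obtain

$$
0\le f^\circ(\hat x;h)+rL|h-u|_n+r|v|_m. \tag{2.4}
$$

The right-hand side is the maximum of $\langle p,(h,u,v)\rangle$ over $p$ in the compact convex set

$$
P=\{(a+x^*,\,-x^*,\,y^*)\mid a\in\partial f(\hat x),\ x^*\in rLB_n^*,\ y^*\in rB_m^*\},
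$$

because $\langle p,(h,u,v)\rangle=\langle a,h\rangle+\langle x^*,h-u\rangle+\langle y^*,v\rangle$. By (S), some point of $P$ lies in $Z^*=C^*_S(\hat x)\times C^*_{\operatorname{gr}F}(\hat x,0)$. For this point $a+x^*\in-N_S(\hat x)$ and $x^*\in F^*(y^*;\hat x,0)$, which is (2.1). □

This completes the proof of Outrata's theorem. The rest of the paper records what else the same argument gives.

It is noted in [8] that Clarke's cone to the graph may be replaced by a smaller convex cone, which weakens the conclusion. Our proof also allows larger cones, which strengthen it.

**Proposition 2.2.** *Let $\hat x\in Q$ satisfy* (i)*, and let* (2.2) *hold for some $r\ge0$. Let $C\subset T_S(\hat x)$ and $D\subset T^\flat_{\operatorname{gr}F}(\hat x,0)$ be closed convex cones. Then there are $x^*\in rLB_n^*$ and $y^*\in rB_m^*$ with*

$$
0\in\partial f(\hat x)+x^*-C^*,\qquad(-x^*,y^*)\in D^*. \tag{2.5}
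$$

*Proof.* Put $Z=C\times D$ and let $(h,u,v)\in Z$. Choose $\lambda_i$ and $h_i$ by the definition of $T_S(\hat x)$. For these $\lambda_i$, choose $(u_i,v_i)$ by the definition of the adjacent cone. Then (2.3) holds, and the preceding proof yields a point of $P$ in $C^*\times D^*$. This is (2.5). □

The calmness variant in [8] is covered as well. Define
$$\psi_\varepsilon(s)=\inf\{f(x)\mid x\in S,\ |x-\hat x|_n\le\varepsilon,\ s\in F(x)\}$$
and consider the hypothesis

(ii)′ for some $\varepsilon>0$ with $\psi_\varepsilon(0)=f(\hat x)$,
$$\liminf_{s\to0}\frac{\psi_\varepsilon(s)-\psi_\varepsilon(0)}{|s|_m}>-\infty.$$

**Corollary.** *If $\hat x\in Q$ satisfies* (i) *and* (ii)′*, then* (2.1) *holds for some $y^*\in\mathbf R^m$.*

*Proof.* We verify (2.2), an implication attributed in [8] to Sach [11]. There is $r>0$ with $\psi_\varepsilon(s)\ge f(\hat x)-r|s|_m$ for all small $s$. For $x\in S$ near $\hat x$ take $s\in F(x)$ with $|s|_m=f_1(x)\le L|x-\hat x|_n$. Then $f(x)\ge\psi_\varepsilon(s)\ge f(\hat x)-rf_1(x)$. Now apply Prop. 2.2 with Clarke's cones. □

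**Remark.** The requirement $\psi_\varepsilon(0)=f(\hat x)$ says that $\hat x$ is optimal in the $\varepsilon$-ball. It is left implicit in [8] but cannot be omitted. For $S=\mathbf R$, $f(x)=x$, $F(x)=\{x^2(x+1)\}$ and the local solution $\hat x=0$, the function $\psi_2$ is smooth near $0$, yet (2.1) fails.

## 3. APPLICATIONS

Let $F(x)=K-\mu(x)$, with $K\subset\mathbf R^m$ nonempty and closed and $\mu:\mathbf R^n\to\mathbf R^m$ continuously differentiable. The inclusion constraint then reads $\mu(x)\in K$. For $E=C_K(\mu(\hat x))$ the next statement contains [8, Prop. 3.1]. Its proof does not require computing Clarke's cone to $\operatorname{gr}F$.

**Proposition 3.1.** *For this $F$, let $\hat x$ be a local solution of* (1.1) *satisfying* (ii)*. Then for every closed convex cone $E\subset T^\flat_K(\mu(\hat x))$ there is $y^*\in E^*\cap\ell kB_m^*$ with*

$$
0\in\partial f(\hat x)-\nabla\mu(\hat x)^Ty^*+N_S(\hat x). \tag{3.1}
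$$

*Proof.* Since $f_1(x)=\operatorname{dist}_K(\mu(x))$, hypothesis (i) holds. As before, (ii) gives (2.2) with $r=\ell k$. Consider the closed convex cone
$$D=\{(u,v)\mid\nabla\mu(\hat x)u+v\in E\}.$$
Given $(u,v)\in D$ and $\lambda_i\downarrow0$, choose $\xi_i\to\nabla\mu(\hat x)u+v$ with $\mu(\hat x)+\lambda_i\xi_i\in K$. Then

$$
v_i:=\xi_i-\frac{\mu(\hat x+\lambda_iu)-\mu(\hat x)}{\lambda_i}\to v,\qquad\lambda_iv_i\in F(\hat x+\lambda_iu).
$$

Thus $D\subset T^\flat_{\operatorname{gr}F}(\hat x,0)$, and Prop. 2.2 applies with $C=C_S(\hat x)$. The relation $(-x^*,y^*)\in D^*$ means that

$$
-\langle x^*+\nabla\mu(\hat x)^Ty^*,u\rangle+\langle y^*,\xi\rangle\ge0\quad\text{for all }u\in\mathbf R^n,\ \xi\in E.
$$

Hence $x^*=-\nabla\mu(\hat x)^Ty^*$ and $y^*\in E^*$. □

**Remark.** The freedom in choosing $E$ can be decisive. Let $S=\mathbf R^2$, $\mu(x)=x$, $K=\{x\mid x_1x_2=0\}$ and $f(x)=x_1$. Then (ii) holds at the origin, and (3.1) forces $y^*=(1,0)$. Since $C_K(0)=\{0\}$, the condition with Clarke's cone is satisfied there. The choice $E=\mathbf R\times\{0\}$ shows that the origin is not a local solution.

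## CONCLUSION

In the proof of Prop. 2.1 each hypothesis enters once. The error bound (ii) gives the penalty inequality (2.2). The Lipschitz property (i) lets the directions $h$ and $u$ differ, so that the cone $Z$ is a product and its dual is known at once. This is why no sum rule, intersection rule or theorem on marginal functions is needed. The set-valued map enters (2.4) only through the observation that $y\in F(x)$ implies $f_1(x)\le|y|_m$.
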